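# On the Best Binary Sparse Model for Finding a Subset of Non-Defective Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma and Murthy bounded the number of observations needed to find $L$ inactive variables among $N$, of which $K$ are active, in a general sparse signal model with i.i.d. inputs. We determine how small this number can be over all such models whose output is one bit depending symmetrically on the active inputs. We assume that $K\to\infty$, $K=o(N)$ and $L=\Omega(N)$, and we require vanishing error probability. One of two models is always asymptotically optimal: noiseless group testing or random parity checks. If $L/N\to\alpha\in(0,1)$, the optimum is $(e+o(1))K\log\frac1{1-\alpha}$, so no model in the class attains the constant $1/\log2$ allowed by Fano's inequality. If $N-L\le K(N/K)^{1-\log2}$, no model is asymptotically better than identifying the whole active set by parity checks. The lower bound holds for every input alphabet and every decoder. It rests on a sharp inequality: a symmetric binary observation $Y$ of $K$ i.i.d. inputs, with $\Pr(Y=1)=a$, satisfies $K\,I(X_1;Y)\le\log a\,\log(1-a)+O(K^{-1/3})$.

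## I. Introduction

In a sparse signal model, each observation depends on only $K$ of $N$ input variables. These variables are called active, or defective. Sharma and Murthy [1] observed that applications such as spectrum hole search need only a set of $L$ inactive variables, and that finding one can be cheaper than finding the active set. They gave upper and lower bounds for a general observation channel with i.i.d. inputs, and specialized them to group testing.

Put $\ell=\log\frac N{N-L}$. When each observation is one bit, their Fano argument shows that at least about $K\ell/\log2$ observations are needed. Group testing with inclusion probability $1/K$ uses about $eK\ell$. The general model leaves much room to close this gap: a test could use a threshold, assign labels or priorities from a large alphabet, or combine the inputs algebraically, and the decoder could examine all items jointly. We ask how much can be gained by the best choice of all these ingredients.

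*Related work:* The general model and its mutual information bounds for recovering the active set are developed in [3]–[5]. Efficient algorithms for finding non-defective items appear in [2]. McMorrow and Scarlett [6] found the optimal rate for recovering a slightly enlarged superset of the defectives with OR tests and arbitrary designs. Niles-Weed and Zadik [7] proved all-or-nothing transitions in mean squared error for a class of noiseless channels. Such a transition does not settle our problem, since group tests reveal many inactive items while the mean squared error is still trivial.

The closest work concerns decoding each item separately, as introduced by Malyutov and Mateev [8]. Its performance is governed by $I(X_1;Y)$. Laarhoven [9] evaluated this quantity for many channels with binary inputs. The largest value in his table, $(\log^22)/K$ nats, is attained by OR, and majority gives $1/(\pi K)$. Scarlett and Cevher [10] analyzed separate decoding for growing $K$, with a converse restricted to separate decoders. These results treat a given channel or family of channels. We know of no earlier sharp bound over all input alphabets and all symmetric binary channels, either for $I(X_1;Y)$ or for inactive subset recovery.

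Our inequality resembles the level-one inequalities for Boolean functions [11], and the most informative Boolean function problem [12], recently resolved (see, e.g., [13]). The latter concerns uniform bits, where dictators are extremal. Here the alphabet is arbitrary and symmetry excludes dictators.

For i.i.d. inputs and a symmetric binary output, our contributions are the following.

1. We show that OR asymptotically maximizes $I(X_1;Y)$ for every fixed bias of the output (Theorem 3).
2. We show that, below the parity threshold and for outputs that are not very biased, the other columns of the input matrix add a negligible amount of information about the location of an active item (Proposition 1).
3. We find the optimal number of observations to within a factor $1+o(1)$, when $K\to\infty$, $K=o(N)$ and $L=\Omega(N)$ (Theorems 1 and 2). The new part is the lower bound. The upper bound uses standard arguments.

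Section II sets up the problem. Sections III and IV state the upper and lower bounds, and Section V discusses their meaning for group testing. Section VI contains the main proofs and Section VII concludes. Three lemmas are proved in the Appendix.

**Notation:** Logarithms are natural unless a base is shown. We write $h$ for binary entropy, $d(p\|a)$ for binary relative entropy, and $D(\cdot\|\cdot)$ for relative entropy. Also, $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$.

## II. Problem Setup

A *binary model* consists of a finite alphabet $\mathcal X$, a distribution $Q$ on $\mathcal X$, and a symmetric function $f:\mathcal X^K\to[0,1]$. The active set $S$ is a uniform $K$-subset of $[N]$. The $M\times N$ matrix $\mathbf X$ has i.i.d. entries with law $Q$ and is independent of $S$. Given $(S,\mathbf X)$, the outputs $\mathbf y=(y_1,\dots,y_M)$ are independent bits with
$$\Pr(y_m=1\mid S,\mathbf X)=f\big((X_{mi})_{i\in S}\big).$$
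A decoder knows the model, sees $(\mathbf X,\mathbf y)$, and returns a set $\hat S$ of $L$ items. Its error probability is $P_e=\Pr(\hat S\cap S\ne\emptyset)$.

This is the model of [1] with $|\mathcal Y|=2$. Symmetry means that the output depends on the active items as a set. The alphabet, $Q$ and $f$ may all change with $N$. The *OR model* has Bernoulli inputs and outputs the OR of the active inputs. The *parity model* has uniform binary inputs and outputs the sum of the active inputs modulo 2.

Our asymptotic regime is
$$K\to\infty,\qquad K=o(N),\qquad \alpha N\le L\le N-K,\tag{1}$$
for some fixed $\alpha>0$. Thus $\ell=\log\frac{N}{N-L}$ is bounded away from zero and is at most $\log(N/K)$.

Let $(X_1,\dots,X_K,Y)$ denote the active inputs and the output of one observation. Put
$$a=\Pr(Y=1),\qquad p(x)=\Pr(Y=1\mid X_1=x),\qquad I_j=I(X_1,\dots,X_j;Y).$$
Let $P_1$ be the law of $(X_1,Y)$, let $P_0=Q\times P_Y$, and let $\rho=dP_1/dP_0$. We list the active items in uniformly random order as $\omega_1,\dots,\omega_K$.

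Define
$$G(a)=\log a\,\log(1-a),\qquad \Psi(\sigma)=\max_{0<a<1}\,(1-a^\sigma)\log\frac1{1-a}\quad(0<\sigma\le1).$$
The function $G$ is concave and symmetric about $1/2$, so $G\le\log^22$. The thresholds of interest are
$$M_{\rm OR}=K\min_{0<\sigma\le1}\frac{(1-\sigma)\log K+\sigma\ell}{\Psi(\sigma)},\qquad M_{\rm XOR}=K\log_2\frac NK,\qquad M^*=\min\{M_{\rm OR},M_{\rm XOR}\}.$$

Since $\sigma(1-a)\le1-a^\sigma\le\sigma\log(1/a)$, we have $\sigma/e\le\Psi(\sigma)\le\sigma\log^22$. Moreover, $\Psi\le\Psi(1)=1/e$, and $\Psi(\sigma)/\sigma\to\log^22$ as $\sigma\to0$. Consequently,
$$\frac{K\ell}{\log^22}\le M_{\rm OR}\le eK\ell.\tag{2}$$
The upper bound is an equality when $\ell\le\log K$. The lower bound is asymptotically tight when $\ell/\log K\to\infty$. In all cases $M^*=\Theta(K\ell)$.

## III. Sufficient Number of Observations

**Theorem 1.** *Assume (1) and fix $\eta>0$. If $M\ge(1+\eta)M^*$, then for each $N$ one can choose an OR model or the parity model, and a decoder, so that $P_e\to0$.*

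*Proof:* See Section VI-A.

With parity checks, the decoder finds $S$. With OR tests, it applies the separate likelihood ratio test of [8], [10] to each item.

## IV. Necessary Number of Observations

**Theorem 2.** *Assume (1) and fix $\eta>0$. If $M\le(1-\eta)M^*$, then every sequence of binary models and decoders has $\liminf P_e>0$.*

*Proof:* See Section VI-D.

The first ingredient limits what one bit can reveal about one input.

**Theorem 3.** *Every binary model with $0<a<1$ satisfies*
$$K I_1\le G(a)+O(K^{-1/3}),$$
*with an absolute implied constant. For each fixed $a$, the OR model with $\Pr(Y=1)=a$ has $KI_1\to G(a)$.*

*Proof:* See Section VI-B.

The second ingredient limits what joint decoding can add.

**Proposition 1.** *Fix $\eta\in(0,1)$. Suppose that $K\to\infty$, $K=o(N)$, $M=\Omega(K)$ and $M\le(1-\eta)M_{\rm XOR}$. Every sequence of binary models with $a\in[0.1,0.9]$ satisfies*
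$$I(\omega_1;\mathbf X,\mathbf y)\le MI_1+o(M/K).$$

*Proof:* See Section VI-C.

These two statements concern a typical active item. A successful decoder must also avoid the least conspicuous of the $K$ active items, which accounts for the $\log K$ in $M_{\rm OR}$. To capture this effect, we delete a few rows so that a typical active item looks like an inconspicuous one. A decoder that beats $M^*$ can then be used to extract more information than Proposition 1 allows.

## V. Finding Non-Defective Items via Group Testing

Table I evaluates $M^*$ in three regimes.

**Table I.** Optimal number of observations over all binary models under (1), up to a factor $1+o(1)$.

| Regime | Optimum | Attained by |
|---|---|---|
| $\ell\le\log K$ | $K\min\{e\ell,\ \log_2(N/K)\}$ | OR with inclusion probability $1/K$, or parity |
| $\ell/\log K\to\infty$ | $K\min\{\ell/\log^22,\ \log_2(N/K)\}$ | OR with $a\to1/2$, or parity |
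| $N-L\le K(N/K)^{1-\log2}$ | $K\log_2(N/K)$ | parity |

We note the following consequences.

(a) If $L/N\to\alpha\in(0,1)$, the optimum is $eK\log\frac1{1-\alpha}$. The group testing design used in [1] is therefore optimal among all binary models. The Fano bound $K\ell/\log2$ can be raised by the factor $e\log2\approx1.88$ for the whole class, and by no larger factor.

(b) The saving from searching for inactive items directly has a definite range. It disappears, to first order, once at most $K(N/K)^{0.306}$ items may be left undeclared. If $\ell/\log K\to\infty$, the exponent $1-\log2$ is the exact boundary.

(c) The OR model is a Bloom filter [14] in which each key sets each bit independently. When $\ell/\log K\to\infty$ and $M_{\rm OR}\le M_{\rm XOR}$, its familiar overhead of $1/\log2\approx1.44$ cannot be reduced by computing each bit with another symmetric rule from independent hash values.

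(d) We do not use the general upper bound in [1, Theorem 2], which needs further hypotheses. In the parity model its exponent is $E_0(\rho,1,n)=\rho n\log2$, in the notation of [1]. With $\rho=1$, $L=N/2$ and $K=o(N)$, that bound would give vanishing error from three observations, contrary to Fano's inequality.

## VI. Proofs of the Main Results

### A. Proof of Theorem 1

Take $M=\lceil(1+\eta)M^*\rceil$. By passing to subsequences, it suffices to treat the cases below.

If $M_{\rm XOR}\le M_{\rm OR}$, use parity checks. Each $K$-set other than $S$ agrees with all outputs with probability $2^{-M}$. Hence $P_e\le\binom NK2^{-M}\to0$.

Otherwise, (2) gives $\ell\le\log2\cdot\log(N/K)$, so $K=o(N-L)$.

Suppose first that $\ell$ is bounded. Then $M^*=eK\ell$ for large $N$. Use the OR model with inclusion probability $1/K$. With probability tending to one, at least $(1+\eta/2)K\ell$ tests are negative. Given the outputs, each inactive item then avoids all negative tests independently, with probability at most $e^{-(1+\eta/2)\ell}$. By the law of large numbers, at least $L$ items lie in negative tests with probability tending to one. All such items are inactive.

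Now suppose that $\ell\to\infty$. Let $\sigma$ attain $M_{\rm OR}$ and let $a$ attain $\Psi(\sigma)$. Since $G(a)\ge\Psi(\sigma)/\sigma\ge1/e$, the value $a$ is bounded away from 0 and 1. Use the inclusion probability $\pi$ defined by $(1-\pi)^K=1-a$, and put
$$\Lambda_i=\prod_m\rho(X_{mi},y_m),\qquad Z=\mathbb E_{P_1}\rho^{-\sigma}=\mathbb E_{P_0}\big[\rho^{1-\sigma}\mathbf 1_{\rho>0}\big].$$
The input 1 contributes $\pi a^\sigma$ to $Z$. By Jensen's inequality, the input 0 contributes at most $1-\pi$. Thus $Z\le\exp(-(1-o(1))\Psi(\sigma)/K)$, and for large $N$,
$$Z^M\le\exp\big(-(1+\eta/2)[(1-\sigma)\log K+\sigma\ell]\big).$$

Let $\tau=\exp((1+\eta/2)(\ell-\log K))$. An active item has $\Lambda_i\le\tau$ with probability at most $\tau^\sigma Z^M\le K^{-1-\eta/2}$. An inactive item has $\Lambda_i>\tau$ with probability at most $\tau^{\sigma-1}Z^M\le e^{-(1+\eta/2)\ell}$. By the union bound and Markov's inequality, with probability tending to one the set $\{i:\Lambda_i>\tau\}$ contains $S$ and has size $o(N-L)$. Declare any $L$ items outside it. ∎

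### B. Proof of Theorem 3

We use semigroup interpolation, in the spirit of Bakry and Ledoux [15]. For $a\in(0,1)$, define
$$\Delta_a(p)=d(p\|a)+G(p)-G(a)-G'(a)(p-a),$$
$$z_a(p,p')=\frac{pp'}a+\frac{(1-p)(1-p')}{1-a},\qquad k(z)=z-1-\log z.$$

**Lemma 1.** *For $a,p,p'\in(0,1)$, we have $\Delta_a(p')\ge0$ and*
$$d(p\|a)\,\Delta_a(p')\le G(a)\,k\big(z_a(p,p')\big).$$

The proof is in Appendix A.

*A Poisson number of inputs.* Let $\Pi_t\in\mathbb N^{\mathcal X}$ have independent Poisson coordinates with means $tQ(x)$, and let $e_x$ be the unit vectors. For $F:\mathbb N^{\mathcal X}\to[0,1]$, put $a_t(n)=\mathbb EF(n+\Pi_t)$. We claim that
$$V_t(n):=t\sum_xQ(x)\,d\big(a_t(n+e_x)\,\|\,a_t(n)\big)-G\big(a_t(n)\big)\le0\tag{3}$$
whenever $0<a_t(n)<1$. By continuity, we may assume that $F$ takes values in $[\delta,1-\delta]$ for some $\delta>0$.

Let $\mathcal Lu(n)=\sum_xQ(x)[u(n+e_x)-u(n)]$, so that $\partial_ta_t=\mathcal La_t$. For a smooth function $\Phi$, write $B_\Phi(u',u)=\Phi(u')-\Phi(u)-\nabla\Phi(u)\cdot(u'-u)$. If a scalar or vector function $u$ satisfies $\partial_tu=\mathcal Lu$, then
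$$(\partial_t-\mathcal L)\Phi(u)(n)=-\sum_{x'}Q(x')\,B_\Phi\big(u(n+e_{x'}),u(n)\big).\tag{4}$$

Fix $t$ and $n$. Abbreviate $a=a_t(n)$, $p_x=a_t(n+e_x)$ and $p_{xx'}=a_t(n+e_x+e_{x'})$. Put
$$\bar d=\sum_xQ(x)\,d(p_x\|a),\qquad\bar\Delta=\sum_xQ(x)\,\Delta_a(p_x).$$
For $\Phi=-G$, we have $B_\Phi(p',a)=d(p'\|a)-\Delta_a(p')$. For $\Phi=d(\cdot\|\cdot)$, direct calculation and the log-sum inequality give, with $z=z_a(p,p')$,
$$B_\Phi\big((p'',p'),(p,a)\big)=p''\log\frac{p''a}{pp'}+(1-p'')\log\frac{(1-p'')(1-a)}{(1-p)(1-p')}+z-1\ \ge\ k(z).$$
Apply this with $(p,p',p'')=(p_x,p_{x'},p_{xx'})$. By (4) and Lemma 1,
$$(\partial_t-\mathcal L)V_t\le\bar\Delta-t\sum_{x,x'}Q(x)Q(x')\,k\big(z_a(p_x,p_{x'})\big)\le\bar\Delta-\frac{t\,\bar d\,\bar\Delta}{G(a)}=-\frac{\bar\Delta}{G(a)}V_t.$$

Let $m(t)=\sup_nV_t(n)^+$, which is bounded on bounded intervals. Wherever $V_t(n)>0$, the last display gives $\partial_tV_t(n)\le m(t)$. Since $V_0<0$, it follows that $m(t)\le\int_0^tm(s)\,ds$. Gronwall's inequality gives $m=0$, which proves (3).

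*Exactly $K$ inputs.* Regard $n$ as a multiset of $|n|$ symbols. If $|n|\le K$, let $F(n)$ be the expected value of $f$ after padding $n$ with $K-|n|$ independent symbols of law $Q$. Otherwise let $F(n)=a$, where $a=\Pr(Y=1)$ again.

Take $t=K-K^{2/3}$ and $\pi=\Pr(|\Pi_t|\ge K)\le e^{-K^{1/3}/2}$. Given its size, $\Pi_t$ consists of i.i.d. symbols. Hence $a_t(0)=a$ and $a_t(e_x)=(1-\pi)p(x)+\pi a$.

Now $I_1=h(a)-\mathbb Eh(p(X_1))$. For large $K$, replacing $p(x)$ by $a_t(e_x)$ changes this expression by at most $h(\pi)$. So (3) yields
$$KI_1\le(K/t)\,G(a)+Kh(\pi)=G(a)+O(K^{-1/3}).$$

In the OR model, the input 1 alone contributes $(1-(1-a)^{1/K})\log(1/a)\sim G(a)/K$ to $I_1=\mathbb E\,d(p(X_1)\|a)$. This proves tightness. ∎

### C. Proof of Proposition 1

We need the fact that a small fraction of the inputs contribute information almost additively.

**Lemma 2.** *For each $\delta>0$ there is a constant $C_\delta$ with the following property. If $a\in[0.1,0.9]$, $0<\varepsilon\le1/2$ and $r\le\varepsilon K$, then*
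$$I_r\le rI_1+2\delta\varepsilon+C_\delta\varepsilon^{3/2}.$$

The proof is in Appendix B.

Fix $0<\varepsilon\le\eta/2$ and let $r=\lfloor\varepsilon K\rfloor$. Write $\omega^\circ=(\omega_1,\dots,\omega_r)$, and let $\mathbf X^\circ$ be the corresponding columns. We have $H(\omega^\circ)\ge r\log(N-r)$ and $H(\omega^\circ\mid\mathbf X,\mathbf y)\le rH(\omega_1\mid\mathbf X,\mathbf y)$. Therefore
$$I(\omega_1;\mathbf X,\mathbf y)\le\frac1rI(\omega^\circ;\mathbf X,\mathbf y)+\log\frac N{N-r}.\tag{5}$$
Using $H(\mathbf y\mid\mathbf X)\le Mh(a)$, we also have
$$I(\omega^\circ;\mathbf X,\mathbf y)\le MI_r+J,\qquad J=\mathbb E\log\frac{P(\mathbf y\mid\mathbf X,\omega^\circ)}{P(\mathbf y\mid\mathbf X^\circ,\omega^\circ)}.\tag{6}$$

We show that $J=o(M)$ by a soft-covering argument, using Jensen's inequality as in [16]. For $A\subseteq\{\omega_{r+1},\dots,\omega_K\}$, let
$$\imath_A=\log\frac{P(\mathbf y\mid\mathbf X^\circ,\mathbf X_A)}{P(\mathbf y\mid\mathbf X^\circ)},$$
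where the conditioning columns are treated as active and the remaining active inputs are averaged out.

The numerator in $J$ is an average over all candidates for the other $K-r$ active items. A uniform candidate meets the true set in $A$ with probability at most $(K/N)^{|A|}$. Averaging the inactive columns inside the logarithm gives, for $0<\theta\le1$,
$$J\le\mathbb E\log\sum_A(K/N)^{|A|}e^{\imath_A}\le\frac1\theta\log\sum_A(K/N)^{\theta|A|}\,\mathbb Ee^{\theta\imath_A}.\tag{7}$$

By symmetry, $I_j-I_{j-1}=I(X_j;Y,X_1,\dots,X_{j-1})$ is nondecreasing in $j$. Since $I_K\le\log2$,
$$\mathbb E\imath_A=M(I_{r+|A|}-I_r)\le\frac{M|A|\log2}{K-r}\le(1-\eta/2)\,|A|\log\frac NK.$$

The variable $\imath_A$ is a sum of $M$ i.i.d. terms $\xi$. Each satisfies $\mathbb Ee^{-\xi}\le1$ and, because the output is binary, $\mathbb Ee^\xi\le2$. The inequality $e^{\theta\xi}\le1+\theta\xi+\theta^2e^{|\xi|}$ then gives $\mathbb Ee^{\theta\xi}\le\exp(\theta\mathbb E\xi+3\theta^2)$. Substituting in (7),
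$$J\le3\theta M+\frac K\theta(K/N)^{\theta\eta/2}.$$
As $M=\Omega(K)$ and $\theta$ is arbitrary, $J=o(M)$.

Now (5), (6) and Lemma 2 give
$$I(\omega_1;\mathbf X,\mathbf y)\le MI_1+\frac MK\big(2\delta+C_\delta\sqrt\varepsilon+o(1)\big).$$
Let $\varepsilon\to0$ and then $\delta\to0$. ∎

### D. Proof of Theorem 2

A decoder can ignore rows. It therefore suffices to derive a contradiction from $P_e\to0$ along a subsequence, with $M=\lfloor(1-3\eta)M^*\rfloor$ and $0<\eta\le1/10$. We may take the decoder to be deterministic. We may also assume that either $\ell=O(\log K)$ or $\ell/\log K\to\infty$. Note that $M=\Theta(K\ell)$.

**Step 1: The output is not very biased.** Fano's inequality, applied as in [1], gives
$$Mh(a)\ge(1-P_e)\log\frac{\binom NK}{\binom{N-L}K}-\log2\ge(1-o(1))K\ell.$$
By (2), $h(a)\ge1/e>h(0.1)$ for large $N$. Hence $a\in[0.1,0.9]$ and $\rho\le10$.

The variables $p(X_j)-a$ are the orthogonal projections of $f-a$ on the single coordinates, and $\operatorname{Var}f\le a(1-a)$. Therefore
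$$\mathbb E_{P_0}(\rho-1)^2=\frac{\operatorname{Var}p(X_1)}{a(1-a)}\le\frac1K.\tag{8}$$

**Step 2: An inconspicuous active item.** We use a one-sided version of the usual exponential tilt in hypothesis testing [17]. For $\sigma\in[0,1]$, define
$$w=\max(1,\rho)^{-\sigma},\qquad c_y=\mathbb E_{P_1}[w\mid Y=y],\qquad v(x,y)=\frac{w(x,y)}{c_y},\qquad\tilde\rho=\rho v.$$
Let $\tilde P=vP_1=\tilde\rho P_0$. This law has the same $Y$-marginal as $P_1$.

Both $|w-1|$ and $|\rho w-1|$ are at most $|\rho-1|$. By (8), $c:=\min(c_0,c_1)=1-O(K^{-1/2})$, and both $\mathbb E_{P_0}(v-1)^2$ and $\mathbb E_{P_0}(\tilde\rho-1)^2$ are $O(1/K)$. Using $x\log^2x\le(x-1)^2$, $v\ge1/10$ and $\tilde\rho=O(1)$, we get
$$\mathbb E_{P_1}\log^2\rho,\quad\mathbb E_{\tilde P}\log^2\tilde\rho,\quad\mathbb E_{\tilde P}\log^2v\ =\ O(1/K).\tag{9}$$
All these estimates are uniform in $\sigma$.

Put $C_\sigma=D(\tilde P\|P_1)$ and $D_\sigma=D(\tilde P\|P_0)$. To bound them, define
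$$\chi(\rho)=\begin{cases}\sigma(\rho\log\rho-\rho+1),&0\le\rho\le1,\\(1-\sigma)\rho+\sigma-\rho^{1-\sigma},&\rho>1.\end{cases}$$

**Lemma 3.** *For $\sigma\in(0,1]$, $a\in(0,1)$ and $p\in[0,1]$,*
$$a\,\chi\Big(\frac pa\Big)+(1-a)\,\chi\Big(\frac{1-p}{1-a}\Big)\le\frac{\Psi(\sigma)}{G(a)}\,d(p\|a).$$

The proof is in Appendix C.

With $\nu=\rho w$, we have the identity
$$\chi(\rho)=(1-\sigma)\Big(\nu\log\frac\nu\rho-\nu+\rho\Big)+\sigma\big(\nu\log\nu-\nu+1\big).$$
For fixed $y$, the $Q$-averages of the two brackets are, respectively,
$$c_yD\big(\tilde P(\cdot|y)\|P_1(\cdot|y)\big)+b_y\quad\text{and}\quad c_yD\big(\tilde P(\cdot|y)\|Q\big)+b_y,$$
where $b_y=c_y\log c_y-c_y+1\ge0$. Lemma 3 and Theorem 3 now give, uniformly in $\sigma\in(0,1]$,
$$(1-\sigma)C_\sigma+\sigma D_\sigma\le\frac{\mathbb E_{P_0}\chi(\rho)}c\le\frac{\Psi(\sigma)I_1}{c\,G(a)}\le(1+o(1))\frac{\Psi(\sigma)}K.\tag{10}$$

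We claim that, for large $N$, some $\sigma$ satisfies
$$MC_\sigma\le(1-\eta)\log K,\qquad MD_\sigma\le(1-\eta)\ell.\tag{11}$$
If $\ell/\log K\to\infty$, take $\sigma=0$. Then $C_0=0$ and $D_0=I_1$, and (11) follows from Theorem 3 and $M_{\rm OR}\sim K\ell/\log^22$.

If $\ell=O(\log K)$, take $\sigma=1$ when $MC_1\le(1-\eta)\log K$. Otherwise use continuity to choose $\sigma\in(0,1)$ with $MC_\sigma=(1-\eta)\log K$. By (10) and the definition of $M_{\rm OR}$,
$$(1-\sigma)MC_\sigma+\sigma MD_\sigma\le(1-\eta)\big[(1-\sigma)\log K+\sigma\ell\big].$$
For either choice, the terms with the factor $1-\sigma$ cancel. This proves (11).

**Step 3: The decoder tolerates such an item.** Let $W_j=\prod_{m\le M}v(X_{m\omega_j},y_m)$. Define the *tilted experiment* by reweighting the original experiment with the density $W_1$. Let $\gamma$ be the decoder's error probability in this experiment. We show that $\gamma\to0$.

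This is immediate if $\sigma=0$, so assume $\ell=O(\log K)$. Then $M=O(K\log K)$.

Fix $y$. Put $u=v(\cdot,y)-1$, $\bar u=\mathbb E_Qu$, $u^\circ=u-\bar u$ and $f_y=\Pr(Y=y\mid X_1,\dots,X_K)$. The choice of $c_y$ gives $\mathbb E[u(X_1)f_y]=0$. Hence
$$\mathbb E[u(X_1)u(X_2)f_y]=\mathbb E[u^\circ(X_1)u^\circ(X_2)f_y]-\bar u^2\Pr(Y=y).$$
The products $u^\circ(X_i)u^\circ(X_j)$, $i<j$, are orthogonal, and all have the same inner product with $f_y$. By Bessel's inequality, the right side is at most $\binom K2^{-1/2}\mathbb E_Qu^2=O(K^{-2})$. Summing over $y$ gives
$$\mathbb EW_1W_2\le\big(1+O(K^{-2})\big)^M=1+o(1).$$

In the tilted experiment, $\log W_1$ has mean at most $(1-\eta)\log K$ and variance $O(\log K)$, by (11) and (9). Put $W_j'=W_j\mathbf 1\{W_j\le K^{1-\eta/2}\}$. Chebyshev's inequality gives $\mathbb EW_j'\to1$. Also,
$$\mathbb E\Big(\frac1K\sum_jW_j'\Big)^2\le K^{-\eta/2}+1+o(1).$$
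Thus $K^{-1}\sum_jW_j'\to1$ in $L^2$, and $\bar W=K^{-1}\sum_jW_j\to1$ in $L^1$. The error event does not depend on the ordering of $S$, so
$$\gamma=\mathbb E[\bar W\,\mathbf 1_{\rm error}]\le P_e+o(1)\to0.$$

**Step 4: A score for each item.** Run the original, untilted model with $M'=\lceil(1+\eta)M\rceil$ rows. For large $N$, $M'\le(1-\eta)M_{\rm XOR}$. Define $\kappa$ by
$$\log\kappa=MD_\sigma+\eta\ell/2.$$
By (11), $1\le\kappa\le(N-K)/(N-L)$ for large $N$.

For each item $i$, use independent coins to mark row $m$ with probability $c\,v(X_{mi},y_m)\le1$. Let $B_i$ be the event that at least $M$ rows are marked. On $B_i$, let $R_i$ be the first $M$ marked rows, and let $\hat S_i$ be the decoder's output on these rows. Set
$$U_i=\frac{\gamma+(1-\gamma)\kappa\,\mathbf 1\{i\notin\hat S_i\}}{\prod_{m\in R_i}\tilde\rho(X_{mi},y_m)}\ \text{ on }B_i,\qquad U_i=1\ \text{ otherwise}.$$
The score is $T_i=\Lambda_iU_i$, where $\Lambda_i=\prod_{m\le M'}\rho(X_{mi},y_m)$. We set $T_i=0$ when $\Lambda_i=0$.

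*Inactive items.* Condition on $S$ and take $i\notin S$. Multiplication by $\Lambda_i$ changes the conditional law of each $X_{mi}$ from $Q$ to $P_1(\cdot|y_m)$. Under this changed law, the marks are i.i.d. Bernoulli$(c)$ and independent of $\mathbf y$ and the other columns. On a marked row, $X_{mi}$ has conditional law $\tilde\rho(\cdot,y_m)Q$.

Division by $\prod_{m\in R_i}\tilde\rho$ restores the law $Q$ on $R_i$, apart from discarding inputs with $\tilde\rho=0$. Hence, with $\beta=\Pr(\operatorname{Bin}(M',c)\ge M)$,
$$\mathbb E[T_i\mid S]\le1-\beta+\beta\big[\gamma+(1-\gamma)\kappa\Pr(i\notin\hat S\mid S)\big].$$
The last probability refers to the original $M$-row experiment. These probabilities sum over $i$ to $N-L$. By the bound on $\kappa$,
$$\mathbb E\sum_{i\notin S}T_i\le N-K.\tag{12}$$

*An active item.* For $i=\omega_1$, the marks are again i.i.d. Bernoulli$(c)$, so $\Pr(B_i)=\beta\to1$. Given the marks, the rows in $R_i$ have exactly the law of the tilted experiment. Thus $\Pr(i\in\hat S_i\mid B_i)\le\gamma$, and
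$$\mathbb E\log T_{\omega_1}\ge M'I_1+\beta\big[(1-\gamma)\log\kappa-h(\gamma)-MD_\sigma\big]=M'I_1+\eta\ell/2-o(\ell).\tag{13}$$

**Step 5: The scores contain too much information.** Let $\tau=(N/K)^{0.9}$ and $T_i'=\min(T_i,\tau)$. We first check that this truncation is harmless. The numerator of $U_i$ is at most $\kappa$, so
$$\log T_{\omega_1}\le M'I_1+\eta\ell/2+\zeta,$$
where
$$\zeta=\big(\log\Lambda_{\omega_1}-M'I_1\big)-\mathbf 1_{B_{\omega_1}}\Big(\sum_{m\in R_{\omega_1}}\log\tilde\rho(X_{m\omega_1},y_m)-MD_\sigma\Big).$$
By (9), $\mathbb E\zeta^2=O(\ell)$. Theorem 3 gives $M'I_1\le0.7\log(N/K)$ for large $N$, and $\eta\ell/2\le0.1\log(N/K)$. Hence
$$\mathbb E\big(\log T_{\omega_1}-\log\tau\big)^+\le\mathbb E\Big(\zeta-0.1\log\frac NK\Big)^+\le\frac{10\,\mathbb E\zeta^2}{\log(N/K)}=o(\ell).$$
So (13) also holds for $T'_{\omega_1}$.

Use $T_i'/\sum_jT_j'$ as a candidate conditional distribution of $\omega_1$ given the data and the coins. The coins are independent of everything else. Gibbs' inequality, Jensen's inequality and (12) give
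$$I(\omega_1;\mathbf X,\mathbf y)\ge\mathbb E\log T'_{\omega_1}-\log\frac{N-K+K\tau}N\ge M'I_1+\eta\ell/2-o(\ell).$$
Proposition 1, applied with $M'$ rows, bounds the left side by $M'I_1+o(\ell)$. This is a contradiction. ∎

## VII. Conclusions

We have determined the least number of one-bit observations that find $L$ inactive variables in the symmetric i.i.d. sparse model, for $K\to\infty$, $K=o(N)$ and $L=\Omega(N)$. Neither a larger input alphabet nor a more elaborate test or decoder improves, to first order, on the better of group testing and parity checks.

The ratio $N/K$ may grow arbitrarily slowly, but we have not determined the optimum at a fixed positive density $K/N$, the regime emphasized in [1]. Designed matrices with dependent entries are also outside our lower bound. For larger output alphabets, a natural next step is to find the analogue of Theorem 3.

## Appendix

### A. Proof of Lemma 1

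Differentiation gives
$$p^2\Delta_a''(p)=\big[-\log(1-p)-p\big]+\frac{p^2(p-1-\log p)}{(1-p)^2}=\big[-\log(1-p)-p\big]+\int_0^1\frac{(1-s)\,p^2}{(1-s+sp)^2}\,ds.$$
This expression increases strictly from 0 to $\infty$ on $(0,1)$. Since $\Delta_a(a)=\Delta_a'(a)=0$, we obtain $\Delta_a\ge0$.

*The endpoints $p\in\{0,1\}$.* Put $\lambda=\log\frac1{1-a}$. For $p=1$, the claimed inequality says that
$$F(p'):=\lambda\,k(p'/a)-\Delta_a(p')\ge0.$$
We have $F(a)=F'(a)=0$. With $G(1)=0$, we also have $F(1)=0$, because
$$\Delta_a(1)=\lambda\Big(\frac{1-a}a+\log a\Big)=\lambda\,k(1/a).$$

Since $p'^2F''(p')=\lambda-p'^2\Delta_a''(p')$, there is $b\in(0,1)$ such that $F$ is strictly convex on $(0,b]$ and strictly concave on $[b,1]$. If $b\le a$, strict concavity would give $F(1)<0$. Hence $b>a$. Convexity gives $F\ge0$ on $(0,b]$, and concavity then gives $F\ge0$ on $[b,1]$.

The case $p=0$ follows by replacing $(a,p,p')$ with $(1-a,1-p,1-p')$.

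*Interior values of $p$.* The case $p'=a$ is trivial, so fix $p'\ne a$. The function $z(p)=z_a(p,p')$ is positive and affine on $[0,1]$, with $z(a)=1$ and slope $\mu\ne0$. Put
$$H(p)=\Delta_a(p')\,d(p\|a)-G(a)\,k(z(p)).$$
Then $H(a)=H'(a)=0$, and we have just shown that $H(0),H(1)\le0$. The sign of $H''$ is that of the strictly convex quadratic
$$\Delta_a(p')\,z(p)^2-G(a)\,\mu^2\,p(1-p).$$

Suppose this quadratic were nonnegative at $a$. It would then be positive on $(0,a)$ or on $(a,1)$, forcing $H(0)>0$ or $H(1)>0$. So it is negative at $a$. Thus $H$ is concave on an interval containing $a$, where $H\le0$. On each of the two remaining intervals, $H$ is convex with nonpositive endpoint values. Hence $H\le0$ throughout. ∎

### B. Proof of Lemma 2

Let
$$Z_j=\mathbb E[f\mid X_1,\dots,X_j]-a,\qquad\xi_j=Z_j-Z_{j-1},\qquad g_j=p(X_j)-a.$$
Let $\lambda_s$ be the total squared norm of the terms of order $s$ in the Hoeffding (Efron–Stein) decomposition of $f$; see [11, Ch. 8]. Then $\sum_{s\ge1}\lambda_s\le1/4$. By symmetry, for $j\le r$,
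$$\mathbb E\xi_j^2=\sum_{s\ge1}\lambda_s\frac{\binom{j-1}{s-1}}{\binom Ks}\le\frac1K\sum_{s\ge1}\lambda_s\,s\,\varepsilon^{s-1}.$$
The term of order one in $\xi_j$ is $g_j$. It follows that
$$\mathbb Eg_j^2\le\mathbb E\xi_j^2\le\frac1K,\qquad\mathbb E(\xi_j-g_j)^2\le\frac\varepsilon K,\qquad\mathbb EZ_j^2\le\varepsilon.\tag{14}$$

Write $d(a+z\|a)=z^2q(a,z)$. The function $q$ extends continuously to the compact set where $a\in[0.1,0.9]$ and $-a\le z\le1-a$. Choose a polynomial $q_\delta$ within $\delta$ of $q$ on this set, and put $\Phi(z)=z^2q_\delta(a,z)$. By (14),
$$I_r-rI_1\le\mathbb E\Phi(Z_r)-r\,\mathbb E\Phi(g_1)+2\delta\varepsilon.$$

Let $B(z,\xi)=\Phi(z+\xi)-\Phi(z)-\Phi'(z)\xi$. This is $\xi^2$ times a polynomial, and $B(0,g)=\Phi(g)$. Hence, for arguments in $[-1,1]$,
$$|B(z,\xi)-\Phi(g)|\le C_\delta'\big(|\xi-g|(|\xi|+|g|)+|z|g^2\big).$$
Since $(Z_j)$ is a martingale, $\mathbb E\Phi(Z_r)=\sum_{j\le r}\mathbb EB(Z_{j-1},\xi_j)$. The variables $Z_{j-1}$ and $g_j$ are independent. By (14) and the Cauchy–Schwarz inequality, each summand is therefore within $3C_\delta'\sqrt\varepsilon/K$ of $\mathbb E\Phi(g_1)$. Summing the $r\le\varepsilon K$ terms proves the lemma. ∎

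### C. Proof of Lemma 3

By symmetry, assume $p\ge a$. Let $F(p)$ be the left side minus the right side. Then $F(a)=F'(a)=0$. By the definition of $\Psi$,
$$F(1)=1-a^\sigma-\frac{\Psi(\sigma)}{\log\frac1{1-a}}\le0.$$
On $(a,1)$,
$$p(1-p)F''(p)=\sigma\Big[(1-\sigma)a^\sigma\big(p^{-\sigma}-p^{1-\sigma}\big)+p\Big]-\frac{\Psi(\sigma)}{G(a)}.\tag{15}$$
The right side is convex in $p$. At $p=a$ it equals $\sigma[1-\sigma(1-a)]-\Psi(\sigma)/G(a)$. We show that this value is nonpositive.

Put $b=\max(a,1/2)$. Then $\log(1/b)\le2(1-b)$. The inequality $1-e^{-x}\ge x(1-x/2)$ gives
$$\Psi(\sigma)\ge(1-b^\sigma)\log\frac1{1-b}\ge\sigma G(b)\,[1-\sigma(1-b)]\ge\sigma G(a)\,[1-\sigma(1-a)].$$

By convexity of (15), $F$ is concave on an initial interval of $[a,1]$ and convex on the rest. It is nonpositive on the first part because $F(a)=F'(a)=0$. It is nonpositive on the second part because both endpoint values are. ∎
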